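\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Order Recovery below the Hankel Estimation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many noisy input-output samples are needed to find the order $n$ of a linear system with $d_u$ inputs and $d_y$ outputs. We propose Complex Thresholding, a polynomial-time algorithm that adds imaginary noise to the outputs and counts the large eigenvalues of a non-Hermitian matrix built from a weighted Hankel matrix. After a burn-in and up to logarithmic factors, it recovers the order from $\sigma^2\tau\sqrt{d_ud_y}/s_n^2(H_\tau)$ samples, where $\sigma$ is the noise-to-input ratio and $H_\tau$ is the Hankel matrix with window $\tau$. We prove a matching minimax lower bound, for one or many trajectories. We also show that estimating $H_\tau$, on which earlier guarantees rest, requires $d_u+d_y$ in place of $\sqrt{d_ud_y}$. From a single trajectory, the algorithm attains its bound for all windows at once, and it can beat the best of these bounds by an arbitrarily large factor, even for scalar systems of order two. The analysis rests on a Weyl-type inequality for complex Gaussian perturbations, whose error can be far smaller than the norm of the perturbation.
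\end{abstract}

\section{Introduction}

We consider a partially observed linear time-invariant (LTI) system driven by white inputs, and ask when its order can be read from noisy outputs. Realization procedures such as the Ho-Kalman algorithm \cite{ho} need this integer before they can return a model. It is the rank of the Hankel matrix $H_\tau$, so the usual strategy is to estimate $H_\tau$ and count the singular values that exceed the estimation error.

Zheng, Jedra and Prouti\`ere \cite{zjp} give a finite-sample analysis of this strategy. Write $s=s_n(H_\tau)$, and let $\beta$ be a known bound on the gain of the system. For inputs of unit variance, and with logarithms omitted, their Theorems 5.3(b) and 6.2(b) recover the order from
\[
\frac{\max(\beta^2\tau,\sigma^2)(\tau d_y+d_u)}{s^2}
\qquad\text{and}\qquad
\frac{\sigma^2\tau^2d_u\min(d_y,\tau)}{s^2}
\]
samples, with a single and with multiple trajectories respectively. They ask whether the factor $\min(d_y,\tau)$ is needed, and what the fundamental limits of the problem are. Inserting the sharper least-squares estimates of Lee \cite{lee} in their argument gives $\sigma^2\tau(d_u+d_y)/s^2$ after a burn-in. This is the best guarantee in terms of $s$ that we can extract from the literature.

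We show that the order can be found sooner. Our algorithm, {\it Complex Thresholding}, never needs an accurate estimate of $H_\tau$. From a single trajectory, after a burn-in and up to logarithmic factors, it recovers $n$ from
\begin{equation}\label{eq:main}
\sigma^2\sqrt{d_ud_y}\;\min\left(\min_{\tau\ge n}\frac{\tau}{s_n^2(H_\tau)},\ \frac{n}{\Delta^2}\right)
\end{equation}
samples, where $\Delta$ is the $H_2$ distance to the systems of lower order. It is given neither a window nor a bound on the gain. From multiple trajectories of length $2\tau-1$, it needs $\sigma^2\tau\sqrt{d_ud_y}/s^2$ samples. We prove that this rate is minimax optimal in both settings, which answers the questions of \cite{zjp} on order recovery up to logarithms. Our improvement concerns the order. We prove that the Hankel matrix itself cannot be estimated at the same rate.

\section{Related work}

Classical results on order estimation are asymptotic, see e.g.\ \cite{bauer}. Finite-time bounds on the Hankel estimation error appear in \cite{oymak,sarkar,sun,lee}, and such bounds are turned into order estimates in \cite{hokanson,djehiche,zjp}. All of these order estimates compare singular values with a norm of the error. For a known order, Lee \cite{lee} combines several windows to reach a squared $H_2$ error of about $\sigma^2n(d_u+d_y)/T$. Lower bounds that are linear in the dimension are proved in \cite{zhang} for system estimation and in \cite{zjp2} for rank-adaptive regression. They do not apply to the recovery of the order alone.

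Several of our ingredients come from other areas. The weighted Hankel matrix is a discrete-time version of an operator introduced by Glover \cite{glover} to bound $L^2$ approximation errors from below, see also \cite{partington}. Singular numbers are related to $H_2$ approximation in \cite{baratchart}. Imaginary noise is a known device for removing bias in measurement error models \cite{stefanski}. For noise matrices with independent entries, the benefit of non-Hermitian eigenvalues is shown in \cite{chen,bao}, and the geometric mean of the dimensions is known to govern the detection of a spike, see e.g.\ \cite{alaoui}. Our perturbation bound allows correlated entries, as the Hankel structure requires, and a signal of any rank and condition number. Its noise parameter is Pisier's operator Hilbert space norm \cite{pisier}, and its form is reminiscent of Kahan's theorem on nearly Hermitian matrices \cite{kahan}.

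\section{Preliminaries}

\subsection{Notation}

The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|\cdot\|$ is the Euclidean norm. The $k$-th largest singular value of $M$ is $s_k(M)$, with $s_k(M)=0$ beyond the rank. The imaginary unit is $\ii$. The transpose $X^\top$ involves no conjugation, and $X^*$ is the conjugate transpose. For a sequence of matrices, $\|g\|_{H_2}^2=\sum_{k\ge0}\|g_k\|_F^2$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. In a hypothesis, the hidden constant is taken large enough.

For $X\in\mathbb{C}^{N_1\times N_2}$, let
\[
\cD(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.
\]
List the positive real parts of the eigenvalues of $\cD(X)$, with algebraic multiplicity, as $\hat s_1(X)\ge\hat s_2(X)\ge\cdots$, and complete the list with zeros. If $X$ is real, then $\hat s_k(X)=s_k(X)$. For complex $X$ the two can be very different.

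\subsection{Model and Assumptions}

We use the model of \cite{zjp}:
\[
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+z_t,\qquad x_1=0,
\]
where $(A,B,C)$ is a minimal realization of unknown order $n\ge1$. The inputs $u_t\sim\mathcal N(0,\sigma_u^2I_{d_u})$ and the noises $z_t\sim\mathcal N(0,\sigma_z^2I_{d_y})$ are all independent, and $\sigma_u,\sigma_z>0$ are known. We set $\sigma=\sigma_z/\sigma_u$, $d=d_u+d_y$, and $u_t=0$ for $t\le0$. A trajectory of length $\ell$ consists of the pairs $(u_t,y_{t+1})$ for $1\le t\le\ell$.

The impulse response is $g_k=CA^kB$ for $k\ge0$. The Hankel matrix $H_\tau=(g_{i+j})_{0\le i,j<\tau}$ has rank at most $n$, with equality when $\tau\ge n$. The system is {\it stable} if $\|g\|_{H_2}<\infty$, or equivalently if $A$ has spectral radius less than one. In that case we let $\beta$ be the $H_\infty$ norm of its transfer function, and we define
\[
\Delta=\inf\{\|g-g'\|_{H_2}:\ g'\text{ is the impulse response of a system of order less than }n\}.
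\]

\subsection{Weighted Hankel matrices and Complex Thresholding}

Define $w_i>0$ by $w_i^2=\binom{2i}{i}4^{-i}$. The identity $\sum_iw_i^2z^i=(1-z)^{-1/2}$ and the usual bounds on central binomial coefficients give
\begin{equation}\label{eq:w}
\sum_{i+j=k}w_i^2w_j^2=1,\qquad \frac1{2\sqrt{i+1}}\le w_i^2\le\frac1{\sqrt{i+1}}.
\end{equation}
For $p\le\infty$ and a sequence $f$, let $\cM_p(f)=(w_iw_jf_{i+j})_{0\le i,j<p}$. By (\ref{eq:w}), $\|\cM_p(f)\|_F\le\|f\|_{H_2}$, with equality for $p=\infty$. We write $M_p=\cM_p(g)$, which has the same rank as $H_p$. For a stable system we set
\[
\gamma=s_n(M_\infty).
\]
This single quantity accounts for all the terms in (\ref{eq:main}).

\begin{proposition}\label{prop:gap}
For all $\tau$, we have $s_n(M_\tau)\ge s_n(H_\tau)/(2\sqrt\tau)$. If the system is stable, then $\gamma\ge s_n(M_\tau)$ for all $\tau$, and
\[
\gamma\le\Delta\lesssim\sqrt n\,\gamma .
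\]
\end{proposition}

Our procedure, Algorithm \ref{algo}, has two steps.
\begin{itemize}
\item[(i)] It adds to the outputs an imaginary noise with the same variance as the real one, and regresses them on the last $2p-1$ inputs $\bar u_t=(u_t^\top,\dots,u_{t-2p+2}^\top)^\top$.
\item[(ii)] It forms the weighted Hankel matrix $\hat M$ of the resulting complex sequence, and counts the values $\hat s_k(\hat M)$ above a threshold.
\end{itemize}
The cost is that of one least-squares problem and one eigenvalue problem of size $pd$. With $T$ samples in total and confidence $1-\delta$, we always use the threshold
\begin{equation}\label{eq:xi}
\xi=104\,\sigma\,(d_ud_y)^{1/4}\sqrt{\frac{L_p}{T}},\qquad L_p=\log^3(3pd)\,\log\frac{12pd}{\delta}.
\end{equation}

\begin{algorithm}[H]
\caption{Complex Thresholding}\label{algo}
\begin{algorithmic}
\State \textbf{Input} Samples $(u_t,y_{t+1})$, size $p$, threshold $\xi$
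\State Draw an independent $z'_{t+1}\sim\mathcal N(0,\sigma_z^2I_{d_y})$ for each sample
\State $V\leftarrow\sum\bar u_t\bar u_t^\top$ \Comment{sums run over all samples}
\State $(\hat g_0\ \cdots\ \hat g_{2p-2})\leftarrow\sum(y_{t+1}+\ii z'_{t+1})\bar u_t^\top V^{-1}$
\State $\hat M\leftarrow\cM_p(\hat g)$
\State \textbf{return} $\hat n=\#\{k:\hat s_k(\hat M)>\xi\}$
\end{algorithmic}
\end{algorithm}

\section{Universal eigenvalue thresholding}

This section analyzes step (ii). Weyl's inequality bounds the displacement of singular values by the norm of the noise. When the real and imaginary parts of the noise are independent copies of each other, the values $\hat s_k$ satisfy a different bound.

\begin{proposition}\label{prop:weyl}
Let $M,E_1,\dots,E_m\in\R^{N_1\times N_2}$ and $N=N_1+N_2$. Let $\zeta\in\mathbb C^m$ have independent real and imaginary parts, both with law $\mathcal N(0,K)$, where $K\preceq I$. Define
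\[
\nu^2=\max\Big(\Big\|\sum_lE_l\otimes E_l\Big\|_2,\ \Big\|\sum_lE_l\otimes E_l^\top\Big\|_2\Big).
\]
For all $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\max_{k\ge1}\Big|\hat s_k\Big(M+\sum_l\zeta_lE_l\Big)-s_k(M)\Big|\le26\,\nu\log(3N)\sqrt{\log(4N/\delta)} .
\]
\end{proposition}

Nothing is assumed about the rank, norm or spectral gaps of $M$. For noise with i.i.d.\ entries, $\nu=(N_1N_2)^{1/4}$, whereas the norm of the noise is of order $\sqrt{N_1}+\sqrt{N_2}$. The gain arises because $\E\zeta\zeta^\top=0$, so the noise creates no bias in any polynomial of the matrix. The following lemma evaluates $\nu$ for weighted Hankel noise.

\begin{lemma}\label{lem:nu}
Let $f=(f_0\ \cdots\ f_{2p-2})$ be real and let $\hat f=f+Z+\ii Z'$. Suppose that the rows of $Z$ and $Z'$ are i.i.d.\ centered Gaussian vectors with covariance at most $\diag(v_0I_{d_u},\dots,v_{2p-2}I_{d_u})$, where $v_k>0$. Then Proposition \ref{prop:weyl} applies to $\cM_p(\hat f)$, with $M=\cM_p(f)$, $N=pd$ and
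\[
\nu^4\le d_ud_y\sum_{0\le i,j<p}\frac{v_{i+j}^2}{(i+1)(j+1)}.
\]
\end{lemma}

For white noise of unit variance this gives $\nu^2\le\sqrt{d_ud_y}\log(ep)$. In comparison, the first row and column show that $\E\|\cM_p(Z)\|_2^2\gtrsim d\sqrt p$. The imaginary noise therefore has two effects. It replaces $d$ by $\sqrt{d_ud_y}$, and it lets us take $p$ very large at only a logarithmic price.

\section{Learning from a single trajectory}

Here the data consist of one trajectory of length $T$.

\subsection{Initial impulse response estimation}

\begin{assumption}\label{ass:stable}
The system is stable.
\end{assumption}

We use about as many lags as the data allow:
\begin{equation}\label{eq:p}
p=\left\lfloor\frac{c_0T}{d_u+\log(T/\delta)}\right\rfloor,
\end{equation}
where $c_0>0$ is a small universal constant. Let $r_t=\sum_{k\ge2p-1}g_ku_{t-k}$ be the part of $y_{t+1}$ that the regression ignores. Then
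\begin{equation}\label{eq:dec}
(\hat g_0\ \cdots\ \hat g_{2p-2})=(g_0\ \cdots\ g_{2p-2})+R+Z+\ii Z',\qquad R=\sum r_t\bar u_t^\top V^{-1}.
\end{equation}
Given the inputs, $R$ is real and deterministic, and the rows of $Z$ and $Z'$ are i.i.d.\ with law $\mathcal N(0,\sigma_z^2V^{-1})$. Define the tail energy and the {\it memory} of the system by
\[
\varepsilon_m^2=\sum_{k\ge m}\|g_k\|_F^2,\qquad m_T=\min\{m\ge1:\varepsilon_m^2\le\sigma^2/T\}.
\]

\begin{proposition}\label{prop:single}
Suppose that Assumption \ref{ass:stable} holds and that $p\ge1$ in (\ref{eq:p}). With probability at least $1-2\delta/3$,
\[
V\succeq\tfrac12\sigma_u^2T\,I\qquad\text{and}\qquad\|R\|_F\le4\varepsilon_p\sqrt{\log(3/\delta)} .
\]
\end{proposition}

Bounds of this kind on $V$ are known \cite{lee,djehiche}, and we include a short proof for completeness. The memory grows only logarithmically with $T$, and it is controlled by the quantities used in \cite{zjp}.

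\begin{lemma}\label{lem:memory}
Under Assumption \ref{ass:stable}, for all $\tau\ge n$,
\[
m_T\le\tau\left\lceil\frac{\beta^2}{s_n^2(H_\tau)}\log\Big(e+\frac{nT\beta^2}{\sigma^2}\Big)\right\rceil .
\]
\end{lemma}

\subsection{Complex Thresholding algorithm}

\begin{theorem}\label{thm:single}
Suppose that Assumption \ref{ass:stable} holds, and let $\delta\in(0,1)$. Run Algorithm \ref{algo} with $\xi$ and $p$ given by (\ref{eq:xi}) and (\ref{eq:p}). If $T\gtrsim T_0:=m_T(d_u+\log(T/\delta))$, then the following statements hold together with probability at least $1-\delta$.\\
{\it (a) Singular value estimation error.} $\max_k|\hat s_k(\hat M)-s_k(M_\infty)|\le\xi$.\\
{\it (b) Order estimation error.} $\#\{k:s_k(M_\infty)>2\xi\}\le\hat n\le n$.\\
{\it (c) Exact order recovery.} If moreover $T\gtrsim T_1:=\sigma^2\sqrt{d_ud_y}\,L_p/\gamma^2$, then $\hat n=n$. Here
\[
T_1\lesssim\sigma^2\sqrt{d_ud_y}\,L_p\,\min\left(\min_{\tau\ge n}\frac{\tau}{s_n^2(H_\tau)},\ \frac n{\Delta^2}\right).
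\]
\end{theorem}

Both $T_0$ and $T_1$ depend on $T$ only through logarithms, which we omit in the following discussion. By a union bound, any method that requires the order \cite{oymak,lee} keeps its guarantees when it is given $\hat n$.

To compare with Theorem 5.3(b) of \cite{zjp}, take $\sigma_u=1$ and $\sigma_z\le\beta$, and write $s=s_n(H_\tau)$. That result needs $\beta^2\tau(\tau d_y+d_u)/s^2$ samples. Even with the worst-case memory of Lemma \ref{lem:memory}, we need at most $\tau(\beta^2d_u+\sigma^2\sqrt{d_ud_y})/s^2$, burn-in included. After the burn-in, the gain $\beta$ plays no role.

The quantity $\gamma$ can also be much more favorable than any single window. Consider the scalar system of order two with one fast and one slow mode,
\[
g_k=1_{(k=0)}+\ell^{-1/2}(1-1/\ell)^{k/2},\qquad\ell\ge16 .
\]
The matrix $H_\tau$ is a sum of two rank-one matrices, with norms $1$ and at most $\tau/\sqrt\ell$. Hence $\tau/s_2^2(H_\tau)\ge\max(\tau,\ell/\tau)\ge\sqrt\ell$ for every $\tau$. On the other hand, $M_\infty$ is the sum of the projectors on two unit vectors with inner product $\ell^{-1/4}$, so $\gamma=1-\ell^{-1/4}\ge1/2$. When $\sigma^2\ge\ell$, Theorem \ref{thm:single} needs about $\sigma^2$ samples, burn-in included. The bound for the best window is at least $\sigma^2\sqrt\ell$.

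\section{Learning from multiple trajectories}

We now observe $T'$ independent trajectories of length $2\tau-1$, so that $T=(2\tau-1)T'$. Stability is not assumed.

\subsection{Initial impulse response estimation}

We take $p=\tau$ and regress on all the outputs, whereas \cite{sun,zjp} keep only the last output of each trajectory. Decomposition (\ref{eq:dec}) then holds with $R=0$.

\begin{proposition}\label{prop:multi}
If $T'\ge16(\tau d_u+\log(2/\delta))$, then with probability at least $1-\delta/2$,
\[
V\succeq\tfrac14\sigma_u^2T'\,\diag\big((2\tau-1-k)I_{d_u}\big)_{0\le k\le2\tau-2}.
\]
\end{proposition}

Late lags are observed less often than early ones. They also fill fewer blocks of the Hankel matrix, and in Lemma \ref{lem:nu} the two effects cancel.

\subsection{Complex Thresholding algorithm}

\begin{theorem}\label{thm:multi}
Let $\delta\in(0,1)$, and run Algorithm \ref{algo} with $p=\tau$ and $\xi$ given by (\ref{eq:xi}). If $T\gtrsim T_0:=\tau(\tau d_u+\log(2/\delta))$, then the following statements hold together with probability at least $1-\delta$.\\
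{\it (a) Singular value estimation error.} $\max_k|\hat s_k(\hat M)-s_k(M_\tau)|\le\xi$.\\
{\it (b) Order estimation error.} $\#\{k:s_k(M_\tau)>2\xi\}\le\hat n\le n$.\\
{\it (c) Exact order recovery.} If moreover $\tau\ge n$ and $T\gtrsim T_1:=\sigma^2\tau\sqrt{d_ud_y}\,L_\tau/s_n^2(H_\tau)$, then $\hat n=n$.
\end{theorem}

The burn-in is the same as in Theorem 6.2 of \cite{zjp}. For $d_y\le\tau$, the factor $\tau^2d_ud_y$ in that theorem is replaced by its square root, up to logarithms.

\section{Fundamental limits}

The next result covers both settings. The data may be any fixed collection of independent trajectories of total length $T$, and the estimators may be randomized.

\begin{theorem}\label{thm:lower}
Let $\delta\in(0,1/4]$, $s>0$ and $2\le n\le\tau/2$. There is a finite family $\mathcal F$ of stable systems, of orders $n-1$ and $n$, for which (a) and (b) below hold. For each system in $\mathcal F$, all nonzero singular values of $H_\tau$ are at least $s$, $\beta\lesssim s$, and $m_T\lesssim\tau\log(e+Ts^2/\sigma^2)$.\\
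{\it (a) Order recovery.} If $T\ge\tau d_u$, and an estimator returns the order of each system in $\mathcal F$ with probability at least $1-\delta$, then
\[
T\gtrsim\frac{\sigma^2\tau}{s^2}\Big(\sqrt{d_ud_y}+\log\frac1\delta\Big).
\]
{\it (b) Hankel estimation.} If an estimator satisfies $\|\hat H-H_\tau\|_2\le s$ with probability at least $3/4$ for each system in $\mathcal F$, then $T\gtrsim\sigma^2\tau(d_u+d_y)/s^2$.\\
{\it (c) Individual systems.} For every stable system, of any order $n\ge1$, there is a stable system of lower order with the following property. If $\hat n=n$ under the first and $\hat n<n$ under the second, each with probability at least $1-\delta$, then $T\gtrsim\sigma^2\log(1/\delta)/\Delta^2$.
\end{theorem}

By (a), the rates of Theorems \ref{thm:single} and \ref{thm:multi} are minimax optimal up to logarithms, as soon as $\sigma/s$ is large enough for $T_1$ to dominate the burn-in. By (b), estimating $H_\tau$ costs more by a factor $\sqrt{\max(d_u,d_y)/\min(d_u,d_y)}$. By (c), the quantity $T_1$ of Theorem \ref{thm:single} is within a factor $n\sqrt{d_ud_y}$ and logarithms of the limit for every individual system, whatever its poles and conditioning.

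Statement (a) also explains why we restricted our comparisons with \cite{zjp}: the expressions printed there for $T_1$ cannot hold in every regime. As $s\to0$, the single-trajectory expression falls below (a) by a factor $\sqrt\tau$ when $d_y=1$ and $d_u=\tau$. The multiple-trajectory expression stays bounded as $d_y\to\infty$, while (a) does not.

\section{Conclusion}

We determined the minimax sample complexity of order recovery up to logarithmic factors and a burn-in. It can be much smaller than that of Hankel estimation, and it is attained by a single eigenvalue computation. Two questions remain open. The first is whether the factor $n$ in the bound $n/\Delta^2$ can be removed. The second is whether the method extends to noise that is non-Gaussian or of unknown variance, since our proof needs the added noise to match the true one exactly.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:gap}}

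The matrix $M_\tau$ is obtained by multiplying $H_\tau$ on both sides by diagonal matrices with entries at least $(2\sqrt\tau)^{-1/2}$. It is also a submatrix of $M_\infty$. This proves the first two inequalities. If $g'$ is stable and has order less than $n$, then $\cM_\infty(g')$ has rank less than $n$, so $\gamma\le\|\cM_\infty(g-g')\|_F=\|g-g'\|_{H_2}$. Hence $0<\gamma\le\Delta$.

It remains to prove $\Delta\lesssim\sqrt n\gamma$. Let $P=\sum_iA^iBB^\top(A^i)^\top$ and $Q=\sum_i(A^i)^\top C^\top CA^i$ be the Gramians. Let $P_w$ and $Q_w$ be the same sums with weights $w_i^2$. Write $\|x\|_P^2=x^*Px$, and likewise for $Q$.

\medskip\noindent{\it Step 1. For all $x,y\in\R^n$,}
\begin{equation}\label{eq:s1}
\Delta^2\sum_{k\ge0}|x^\top A^ky|^2\le\|x\|_P^2\|y\|_Q^2 .
\end{equation}
We use the isometry argument from Nevanlinna--Pick interpolation. Choose coordinates in which $P=I$, so that $AA^\top+BB^\top=I$. Scale $y\ne0$ so that $Y=\sum_kA^kyy^\top(A^k)^\top$ has norm one. The sum in (\ref{eq:s1}) equals $x^\top Yx\le\|x\|^2$, so it suffices to show $\Delta\le\|y\|_Q$.

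Write $I-Y=XX^\top$, where $X$ has $n'<n$ columns. Since $Y=AYA^\top+yy^\top$, we have $AXX^\top A^\top+BB^\top=XX^\top+yy^\top$. Hence there is an orthogonal matrix $\Omega$ of size $n'+d_u$ with
\[
(AX\ \ B)=(X\ \ ye_1^\top)\,\Omega,\qquad\Omega=\begin{pmatrix}A'&B'\\C'&D'\end{pmatrix}.
\]
Put $\theta_0=e_1^\top D'$ and $\theta_j=e_1^\top C'(A')^{j-1}B'$ for $j\ge1$. By induction,
\[
A^kB=X(A')^kB'+\sum_{j=0}^kA^{k-j}y\,\theta_j .
\]
The sequence $g'_k=CX(A')^kB'$ has order at most $n'$, and $g-g'$ is the convolution of $(CA^ky)_k$ with $\theta$. Since $\Omega$ is orthogonal, the system $(A',B',C',D')$ has $\ell_2$ gain at most one, so $\|\sum_j\theta_jz^j\|\le1$ for $|z|<1$. Parseval's identity gives $\|g-g'\|_{H_2}^2\le\sum_k\|CA^ky\|^2=\|y\|_Q^2$, which proves (\ref{eq:s1}). Splitting into real and imaginary parts, (\ref{eq:s1}) extends to complex $x,y$ with a factor $2$ on the right.

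\medskip\noindent{\it Step 2. For all $h\ge0$ and $x,y\in\R^n$,}
\begin{equation}\label{eq:s2}
|x^\top A^hy|\le\frac{3\,\|x\|_P\|y\|_Q}{\Delta\sqrt{h+1}}.
\end{equation}
Let $x_\omega=\sum_{j=0}^he^{\ii j\omega}(A^j)^\top x$ and $y_\omega=\sum_{j=0}^he^{\ii j\omega}A^jy$. Counting the triples of nonnegative integers with sum $h$ gives
\[
\binom{h+2}2x^\top A^hy=\frac1{2\pi}\int_0^{2\pi}\sum_{k=0}^he^{\ii(k-h)\omega}\,x_\omega^\top A^ky_\omega\,d\omega .
\]
By Step 1, the integrand has modulus at most $\sqrt{2(h+1)}\,\|x_\omega\|_P\|y_\omega\|_Q/\Delta$. Since $APA^\top\preceq P$, the average of $\|x_\omega\|_P^2$ over $\omega$ is at most $(h+1)\|x\|_P^2$. The same holds for $y_\omega$ and $Q$. The Cauchy--Schwarz inequality now gives (\ref{eq:s2}).

\medskip
In Steps 3 and 4, we start from a balanced realization, in which $P=Q=\Sigma$, and multiply the state by $\Sigma^{1/2}$. Then $Q=I$ and $P=\Sigma^2$. In particular $A^\top A=I-C^\top C\preceq I$, and (\ref{eq:s2}) reads $\|\Sigma^{-1}A^h\|_2\le3/(\Delta\sqrt{h+1})$. Let $N_j=I-A^{2^j}(A^{2^j})^\top$, so that $0\preceq N_j\preceq I$.

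\medskip\noindent{\it Step 3. We have}
\begin{equation}\label{eq:s3}
\Delta\,\Sigma^{-1}\preceq36\sum_{j\ge0}2^{-j/2}N_{j+1}.
\end{equation}
Let $A_j=A^{2^j-1}$ and $F_j=A_jN_jA_j^\top=A_jA_j^\top-A_{j+1}A_{j+1}^\top$. Then $\sum_jF_j=I$ and $F_j\preceq N_{j+1}$. Fix $y$ and set $a_j=(y^\top F_jy)^{1/2}$. Since $\|N_jA_j^\top y\|\le a_j$, we have $\|F_jy\|\le a_j$ and $\|\Sigma^{-1}F_jy\|\le3\cdot2^{-j/2}a_j/\Delta$. Therefore
\[
\Delta\,y^\top\Sigma^{-1}y\le3\sum_{j,l}2^{-\max(j,l)/2}a_ja_l
=3\sum_{j,l}2^{-|j-l|/4}\,(2^{-j/4}a_j)(2^{-l/4}a_l)\le36\sum_j2^{-j/2}a_j^2,
\]
because $\sum_{m\in\mathbb Z}2^{-|m|/4}<12$. This proves (\ref{eq:s3}).

\medskip\noindent{\it Step 4. If $K\in\R^{n\times n}$, $\|K\|_2\le1$ and $0<\rho<1$, then}
\begin{equation}\label{eq:s4}
I-KK^\top\preceq\rho^{1-n}\Lambda,\qquad\text{where }\Lambda=\sum_{k\ge0}\rho^k(K^k)^\top(I-K^\top K)K^k .
\end{equation}
By continuity we may assume $\|K\|_2<1$. Let $E=I-K^\top K$ and $\tilde E=I-KK^\top$. Then $\det E=\det\tilde E$ and $\tilde E^{-1}=I+KE^{-1}K^\top$. Also $0\prec\Lambda\preceq I$ and $\Lambda=E+\rho K^\top\Lambda K$. The matrix $J=\Lambda^{-1}+\rho KE^{-1}K^\top$ thus satisfies
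\[
J\succeq\rho\tilde E^{-1},\qquad\det J=\frac{\det(E+\rho K^\top\Lambda K)}{\det\Lambda\,\det E}=\frac1{\det\tilde E}.
\]
The $n$ eigenvalues of $\tilde E^{1/2}J\tilde E^{1/2}$ are at least $\rho$ and have product one, so each is at most $\rho^{1-n}$. Hence $\Lambda^{-1}\preceq J\preceq\rho^{1-n}\tilde E^{-1}$, which gives (\ref{eq:s4}).

Apply (\ref{eq:s4}) with $K=A^h$ and $\rho=e^{-1/n}$. Here $I-K^\top K=\sum_{i<h}(A^i)^\top C^\top CA^i$. Using $\lfloor i/h\rfloor\ge(i+1)/h-1$, we obtain
\[
I-A^h(A^h)^\top\preceq e\sum_{i\ge0}e^{-(i+1)/(nh)}(A^i)^\top C^\top CA^i .
\]
Insert this in (\ref{eq:s3}) with $h=2^{j+1}$. Since
\[
\sum_{j\ge0}2^{-j/2}e^{-(i+1)/(n2^{j+1})}\lesssim\sqrt{\frac n{i+1}}\le2\sqrt n\,w_i^2,
\]
we get $\Delta\Sigma^{-1}\preceq c\sqrt n\,Q_w$ for a universal constant $c$.

\medskip
Back in balanced coordinates, this says $\Delta I\preceq c\sqrt n\,Q_w$. The transposed system $(A^\top,C^\top,B^\top)$ is balanced and has the same $\Delta$, so also $\Delta I\preceq c\sqrt n\,P_w$. Finally $M_\infty=O_wR_w$, where $O_w$ has block rows $w_iCA^i$ and $R_w$ has block columns $w_jA^jB$. As $O_w^\top O_w=Q_w$ and $R_wR_w^\top=P_w$, we conclude that $\gamma\ge s_n(O_w)s_n(R_w)\ge\Delta/(c\sqrt n)$.\hfill$\Box$

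\subsection{Proof of Proposition \ref{prop:weyl}}

If $\nu=0$, all $E_l$ vanish and there is nothing to prove. Let $S=\cD(M)$ and $S_l=\cD(E_l)$, which are real symmetric, and let $W=\sum_l\zeta_lS_l$. The matrix $\sum_lS_l\otimes S_l$ has one nonzero block in each block row and column. These blocks are $\sum_lE_l\otimes E_l$, $\sum_lE_l\otimes E_l^\top$ and their transposes, so its norm is $\nu^2$.

\medskip\noindent{\it Step 1. For deterministic complex matrices $B_0,\dots,B_k$ of norm at most one,}
\begin{equation}\label{eq:chaos}
\E\|B_0WB_1\cdots WB_k\|_F^2\le N\,k!\,(2\nu^2)^k .
\end{equation}
First let $K=I$. For $\mathbf l=(l_1,\dots,l_k)$, put $F_{\mathbf l}=B_0S_{l_1}B_1\cdots S_{l_k}B_k$. We have $\E\zeta_l\zeta_{l'}=0$ and $\E\zeta_l\bar\zeta_{l'}=2\cdot1_{(l=l')}$. By Wick's formula and Cauchy--Schwarz, the left side of (\ref{eq:chaos}) equals
\[
2^k\sum_\pi\sum_{\mathbf l}\tr(F_{\mathbf l}F_{\mathbf l\circ\pi}^*)\le2^kk!\sum_{\mathbf l}\|F_{\mathbf l}\|_F^2,
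\]
where $\pi$ ranges over the permutations of $k$ elements. Let $\Phi(Y)=\sum_lS_lYS_l$ and $\Psi_j(Y)=B_jYB_j^*$. With respect to the Frobenius norm, $\Phi$ has operator norm $\nu^2$ and $\Psi_j$ has operator norm at most one. Thus
\[
\sum_{\mathbf l}\|F_{\mathbf l}\|_F^2=\tr\big(\Psi_0\Phi\Psi_1\cdots\Phi\Psi_k(I)\big)\le\|I\|_F^2\,\nu^{2k}=N\nu^{2k}.
\]
For general $K$, let $\eta$ be independent of $\zeta$ and defined in the same way with covariance $I-K$. The law of $\eta$ is invariant under multiplication by $e^{\ii\omega}$, so every nonconstant monomial in $\eta$ has mean zero. Hence $\E[F(\zeta+\eta)\mid\zeta]=F(\zeta)$ for every matrix polynomial $F$. Jensen's inequality then reduces (\ref{eq:chaos}) to the case $K=I$.

\medskip\noindent{\it Step 2. Let $r=10\nu\sqrt{\log(4N/\delta)}$. With probability at least $1-\delta$, for all complex $t$ with $|t|\le5$, every eigenvalue $z$ of $S+tW$ satisfies $|\im z|\le r$.}

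For real $\theta$, the Dyson expansion reads $e^{\ii\theta(S+tW)}=\sum_kt^kD_k$, where
\[
D_k=(\ii\theta)^k\int e^{\ii\theta a_0S}We^{\ii\theta a_1S}\cdots We^{\ii\theta a_kS}\,da_1\cdots da_k .
\]
The integral is over $a_j\ge0$ with $a_0+\dots+a_k=1$, a domain of volume $1/k!$. The exponentials are unitary, so (\ref{eq:chaos}) and Minkowski's inequality give $\E\|D_k\|_F^2\le N(2\theta^2\nu^2)^k/k!$. By Cauchy--Schwarz,
\[
\E\sup_{|t|\le5}\|e^{\ii\theta(S+tW)}\|_F^2\le2\sum_k50^k\,\E\|D_k\|_F^2\le2Ne^{100\theta^2\nu^2}.
\]
Take $\theta=r/(100\nu^2)$. If some $S+tW$ has an eigenvalue with $|\im z|>r$, then the supremum exceeds $e^{2\theta r}$ for $\theta$ or for $-\theta$. By Markov's inequality, this has probability at most $4Ne^{-r^2/(100\nu^2)}=\delta$.

\medskip\noindent{\it Step 3. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $S$, and let $\mu_1\ge\dots\ge\mu_N$ be the real parts of those of $S+W$. On the event of Step 2,}
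\begin{equation}\label{eq:match}
\max_k|\mu_k-\lambda_k|\le\frac{8r}\pi\log(3N).
\end{equation}
This step is deterministic. Rescale $S$ and $W$ so that $r=\pi/4$. Let $f(z)=1/(1+e^{-z})$ and $h(z)=1/\cosh z$, which are holomorphic for $|\im z|<\pi/2$. For $z=x+\ii y$ with $|y|\le\pi/4$,
\begin{equation}\label{eq:fh}
|\im f(z)|=\frac{|\sin y|}{2(\cosh x+\cos y)}\le\frac{\cos y}{2\cosh x}\le\frac{\cosh x\cos y}{2(\cosh^2x-\sin^2y)}=\frac12\re h(z).
\end{equation}
Since $\re e^{\pm z}>0$ on this strip, we also have $\re f(z)>0$ and $|1-f(z)|\le e^{-x}$. For real $x$, $h(x)/4\le1/(1+e^{|x|})=\min(f(x),1-f(x))$, and hence
\begin{equation}\label{eq:real}
f(x)+h(x)/4\le\min(1,2e^x).
\end{equation}

Fix $c\in\R$, and define
\[
\phi(t)=\tr f(S+tW-cI)=\sum_{j\ge0}\phi_jt^j,\qquad\psi(t)=\tr h(S+tW-cI).
\]
By Step 2 and the holomorphic functional calculus, both are holomorphic on a neighborhood of the disc $|t|\le5$. Summing (\ref{eq:fh}) over the eigenvalues gives $|\im\phi|\le\frac12\re\psi$ on this disc. For $j\ge1$, the $j$-th Fourier coefficient of $\omega\mapsto\im\phi(5e^{\ii\omega})$ is $5^j\phi_j/(2\ii)$. The mean value property therefore gives
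\[
5^j|\phi_j|\le\frac1{2\pi}\int_0^{2\pi}\re\psi(5e^{\ii\omega})\,d\omega=\psi(0).
\]
Summing over $j\ge1$ and using (\ref{eq:real}), we obtain
\[
\re\phi(1)\le\phi(0)+\psi(0)/4\le\sum_{j=1}^N\min(1,2e^{\lambda_j-c}).
\]

Suppose that $\mu_k-\lambda_k=2a>0$, and take $c=(\mu_k+\lambda_k)/2$. The right side is at most $k-1+2Ne^{-a}$. The left side is at least $k(1-e^{-a})$, because $k$ eigenvalues of $S+W-cI$ have real part at least $a$, and the others contribute positively. Thus $1\le3Ne^{-a}$, that is, $\mu_k-\lambda_k\le2\log(3N)$. The same argument applied to $-S$ and $-W$ bounds $\lambda_k-\mu_k$. Undoing the scaling gives (\ref{eq:match}).

\medskip
To conclude, note that for $k\le N$ we have $s_k(M)=\max(\lambda_k,0)$ and $\hat s_k(M+\sum_l\zeta_lE_l)=\max(\mu_k,0)$. Both vanish for $k>N$, and $80/\pi<26$.\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:nu}}

Let $J_k$ be the symmetric $p\times p$ matrix with entries $w_iw_j1_{(i+j=k)}$. Then $\cM_p(Z+\ii Z')=\sum\zeta_{kab}E_{kab}$, where
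\[
E_{kab}=\sqrt{v_k}\,J_k\otimes e_ae_b^\top,\qquad1\le a\le d_y,\quad1\le b\le d_u,
\]
and $\zeta$ is as in Proposition \ref{prop:weyl}. Put $\Theta=\sum_kv_kJ_k\otimes J_k$. After reordering tensor factors, the two matrices that define $\nu$ are the tensor products of $\Theta$ with
\[
\Big(\sum_ae_a\otimes e_a\Big)\Big(\sum_be_b\otimes e_b\Big)^\top\qquad\text{and}\qquad\sum_{a,b}e_ae_b^\top\otimes e_be_a^\top .
\]
The first has norm $\sqrt{d_ud_y}$ and the second is a permutation matrix. So $\nu^2=\sqrt{d_ud_y}\,\|\Theta\|_2$.

The entry of $\Theta$ in row $(i,i')$ and column $(j,j')$ is $v_{i+j}w_iw_jw_{i'}w_{j'}$ if $i-i'=j'-j$, and zero otherwise. After permuting rows and columns, $\Theta$ is block diagonal, with one block for each value of this difference. Within a block, $(i,j)$ and $(i',j')$ determine each other. By Cauchy--Schwarz, the squared Frobenius norm of the block satisfies
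\[
\sum(v_{i+j}w_i^2w_j^2)(v_{i'+j'}w_{i'}^2w_{j'}^2)\le\sum_{i,j<p}v_{i+j}^2w_i^4w_j^4 .
\]
The claim follows from (\ref{eq:w}).\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:single}}

Let $q=2p-1$ and $\kappa=d_u+\log(T/\delta)$. By scaling we may take $\sigma_u=1$. Consider $\ell$ consecutive inputs, extended by zero on both sides, and let $V^\circ=\sum_{t\in\mathbb Z}\bar u_t\bar u_t^\top$ for this sequence. This matrix is block Toeplitz, so
\[
\|V^\circ-\ell I\|_2\le\sup_\omega\|F(\omega)\|_2,\qquad F(\omega)=\sum_{|t-t'|<q}e^{\ii(t-t')\omega}u_tu_{t'}^\top-\ell I .
\]
For a unit vector $x\in\mathbb C^{d_u}$, $x^*F(\omega)x$ is a centered Gaussian quadratic form. Its matrix has operator norm at most $2q$ and squared Frobenius norm at most $2q\ell$. By the Hanson--Wright inequality \cite{vershynin}, $|x^*F(\omega)x|\lesssim\sqrt{q\ell a}+qa$ with probability at least $1-2e^{-a}$.

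Up to a constant factor, it suffices to consider $x$ in a $1/4$-net of size $9^{2d_u}$. By Bernstein's inequality for trigonometric polynomials, it also suffices to consider $8q$ equispaced frequencies. A union bound gives, with probability at least $1-\delta/6$,
\[
\|V^\circ-\ell I\|_2\lesssim\sqrt{q\ell\kappa}+q\kappa .
\]
Let $V_1^\circ$ correspond to all $T$ inputs, and $V_2^\circ$ to the last $q$. The terms of $V_1^\circ$ with $t>T$ are also terms of $V_2^\circ$, so $V\succeq V_1^\circ-V_2^\circ$. Since $q\kappa\le2c_0T$, for small enough $c_0$ we get $V\succeq(T/2)I$ with probability at least $1-\delta/3$.

The vector $r=(r_t)_{t\le T}$ is centered Gaussian, with $\E\|r\|^2\le T\varepsilon_p^2$. By Gaussian concentration, $\|r\|\le(1+\sqrt{2\log(3/\delta)})\sqrt T\varepsilon_p$ with probability at least $1-\delta/3$. We conclude using $\|R\|_F\le\|r\|/\sqrt{\lambda_{\min}(V)}$.\hfill$\Box$

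\subsection{Proof of Lemma \ref{lem:memory}}

Use coordinates with $Q=I$ and $P=\Sigma^2$, as in the proof of Proposition \ref{prop:gap}. The Hankel norm is at most the $H_\infty$ norm, so $\|\Sigma\|_2\le\beta$. Factor $H_\tau$ into its observability and controllability matrices. The first has Gram matrix $I-(A^\tau)^\top A^\tau$, and the second has norm at most $\beta$. Hence $s_n^2(H_\tau)\le\beta^2(1-\|A^\tau\|_2^2)$. Since $\|B\|_F^2\le\tr P\le n\beta^2$, for all $j\ge1$,
\[
\varepsilon_{j\tau}^2=\|A^{j\tau}B\|_F^2\le n\beta^2\exp\big(-j\,s_n^2(H_\tau)/\beta^2\big).
\]
This is at most $\sigma^2/T$ when $j$ is the ceiling in the statement.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:single}}

The condition $T\gtrsim T_0$ ensures $p\ge m_T\ge1$, so $\varepsilon_p\le\sigma/\sqrt T$. Condition on inputs for which the conclusions of Proposition \ref{prop:single} hold. Apply Lemma \ref{lem:nu} to (\ref{eq:dec}), with $f=(g_0\ \cdots\ g_{2p-2})+R$ and $v_k=2\sigma^2/T$. It gives $\nu^2\le2\sigma^2\sqrt{d_ud_y}\log(ep)/T$. By Proposition \ref{prop:weyl}, with conditional probability at least $1-\delta/3$,
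\[
\max_k|\hat s_k(\hat M)-s_k(\cM_p(f))|\le37\,\sigma(d_ud_y)^{1/4}\sqrt{L_p/T}.
\]
Pad $\cM_p(f)$ with zeros. The blocks of $M_\infty$ outside its leading $p\times p$ corner have $i+j\ge p$, so (\ref{eq:w}) gives
\[
\|\cM_p(f)-M_\infty\|_F\le\|R\|_F+\varepsilon_p\le5\sigma\sqrt{L_p/T}.
\]
The classical Weyl inequality now yields (a). Statement (b) follows from (a), since $s_k(M_\infty)=0$ for $k>n$. If $T>208^2\,T_1$, then $\gamma>2\xi$, and (b) gives $\hat n=n$. The bound on $T_1$ follows from Proposition \ref{prop:gap}.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:multi}}

Let $q=2\tau-1$, and let $U\in\R^{T'\times qd_u}$ have the inputs of one trajectory in each row. Its entries are i.i.d.\ Gaussian. By \cite[Theorem II.13]{davidson}, with probability at least $1-\delta/2$,
\[
s_{qd_u}(U)\ge\sigma_u\big(\sqrt{T'}-\sqrt{qd_u}-\sqrt{2\log(2/\delta)}\big)\ge\sigma_u\sqrt{T'}/2 .
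\]
Fix $t\le q$. The sum of $\bar u_t\bar u_t^\top$ over the trajectories is supported on the lags $k<t$. There, up to reordering, it is a principal submatrix of $U^\top U$. It thus dominates $\frac14\sigma_u^2T'\diag(1_{(k<t)}I_{d_u})$. Summing over $t=1,\dots,q$ completes the proof.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:multi}}

Condition on inputs for which the conclusion of Proposition \ref{prop:multi} holds. Lemma \ref{lem:nu} applies with $f=(g_0\ \cdots\ g_{2\tau-2})$ and $v_k=4\sigma^2/(T'(2\tau-1-k))$. For $i,j<\tau$ we have $(2\tau-1-i-j)^2\ge(\tau-i)(\tau-j)$. Therefore
\[
\frac{\nu^2}{\sqrt{d_ud_y}}\le\frac{4\sigma^2}{T'}\sum_{i<\tau}\frac1{(i+1)(\tau-i)}\le\frac{8\sigma^2\log(e\tau)}{T'(\tau+1)}\le\frac{16\sigma^2\log(e\tau)}T .
\]
Proposition \ref{prop:weyl}, at level $\delta/2$, gives (a). Statement (b) follows since $M_\tau$ has rank at most $n$. Statement (c) follows from (b) and the first inequality of Proposition \ref{prop:gap}.\hfill$\Box$

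\subsection{Proof of Theorem \ref{thm:lower}}

Let $\mathbb P_g$ be the law of the data under the impulse response $g$. Given the inputs, the outputs are Gaussian. Averaging over the inputs gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathbb P_g,\mathbb P_{g'})\le\frac{T\|g-g'\|_{H_2}^2}{2\sigma^2}.
\end{equation}
If a test separates $g$ from $g'$ with both error probabilities at most $\delta\le1/4$, then by data processing the left side is at least $(1-2\delta)\log\frac{1-\delta}\delta$. Hence
\begin{equation}\label{eq:two}
T\gtrsim\frac{\sigma^2\log(1/\delta)}{\|g-g'\|_{H_2}^2}.
\end{equation}
Choosing $g'$ of lower order with $\|g-g'\|_{H_2}\le2\Delta$ proves (c).

\medskip\noindent{\it The family.} Let $\rho=e^{-1/\tau}$ and $a=7s/\sum_{i<\tau}\rho^{2i}\le7e^2s/\tau$. The family $\mathcal F$ consists of
\[
g^0_k=7s\,1_{(k=n-2)}\,e_1e_1^\top\qquad\text{and}\qquad g_k^{b,c}=g_k^0+a\rho^kcb^\top,
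\]
for $b\in\{\pm d_u^{-1/2}\}^{d_u}$ and $c\in\{\pm d_y^{-1/2}\}^{d_y}$. We have $\sum_k\rho^{2k}\le\tau$ and $\sum_k\rho^k\le2\tau$. These give the stated bounds on $\beta$ and $m_T$, as well as
\begin{equation}\label{eq:dist}
\|g^{b,c}-g^0\|_{H_2}^2\le a^2\tau\lesssim s^2/\tau .
\end{equation}

The system $g^0$ has order $n-1$. Its Hankel matrix is $7sU_0V_0^\top$, where $U_0$ and $V_0$ have $n-1$ orthonormal columns, supported on the first $n-1$ blocks. The Hankel matrix of $g^{b,c}$ is $7s\,(U_0\ \ \tilde c)(V_0\ \ \tilde b)^\top$, where $\tilde c$ and $\tilde b$ are the unit vectors proportional to $(\rho^ic)_{i<\tau}$ and $(\rho^ib)_{i<\tau}$. Since $n\le\tau/2$,
\[
\|U_0^\top\tilde c\|^2\le\frac{1-\rho^{2(n-1)}}{1-\rho^{2\tau}}\le\frac{1-e^{-1}}{1-e^{-2}}<\Big(\frac67\Big)^2 .
\]
So $s_n^2(U_0\ \ \tilde c)=1-\|U_0^\top\tilde c\|\ge1/7$, and likewise for $(V_0\ \ \tilde b)$. Thus $g^{b,c}$ satisfies $s_n(H_\tau)\ge s$. Its order is at most $n$ by construction, and hence equals $n$.

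\medskip\noindent{\it Proof of (a).} The term $\log(1/\delta)$ follows from (\ref{eq:two}) and (\ref{eq:dist}). For the other term, we use the second moment method to compare $\mathbb P_{g^0}$ with the uniform mixture of the laws $\mathbb P_{g^{b,c}}$.

Let $U\in\R^{T\times d_u}$ collect the inputs. Passing from $g^0$ to $g^{b,c}$ shifts the $T\times d_y$ output matrix by $aFUbc^\top$. Here $F$ is block diagonal, with one block $(\rho^{t-t'}1_{(t\ge t')})_{t,t'}$ per trajectory, so that $\|F\|_F^2\le T\tau$ and $\|F\|_2\le2\tau$. The Chevet--Gordon inequality \cite[Proposition 10.1]{halko} and the assumption $T\ge\tau d_u$ give
\[
\E\|FU\|_2\le\sigma_u\big(\|F\|_F+\sqrt{d_u}\|F\|_2\big)\le3\sigma_u\sqrt{T\tau}.
\]
Let $\Gamma=a^2(FU)^\top FU/\sigma_z^2$. By Markov's inequality, $\|\Gamma\|_2\le144a^2T\tau/\sigma^2$ with probability at least $3/4$.

Suppose that $144a^2T\tau/\sigma^2\le\frac12\sqrt{d_ud_y}$, and condition on inputs in this event. Let $(b',c')$ be an independent copy of $(b,c)$. The conditional $\chi^2$ divergence of the mixture from the law under $g^0$ satisfies
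\[
1+\chi^2=\E\exp\big(\langle c,c'\rangle\,b^\top\Gamma b'\big)
\le\E\exp\Big(\frac{\langle c,c'\rangle^2\|\Gamma\|_2^2}{2d_u}\Big)
\le\E\exp\Big(\frac{d_y\langle c,c'\rangle^2}8\Big)\le\frac2{\sqrt3}.
\]
The first inequality averages over $b'$. The last one uses that $X=\sqrt{d_y}\langle c,c'\rangle$ is sub-Gaussian with variance proxy one, so that $\E e^{\theta X^2/2}\le(1-\theta)^{-1/2}$ for $0\le\theta<1$.

The unconditional total variation distance is then at most $\frac14+\frac12(2/\sqrt3-1)^{1/2}<\frac12$. But a correct order estimator forces it to be at least $1-2\delta\ge\frac12$. Hence $144a^2T\tau/\sigma^2>\frac12\sqrt{d_ud_y}$, and (a) follows from $a\lesssim s/\tau$.

\medskip\noindent{\it Proof of (b).} Suppose that $d_y\ge d_u$; otherwise exchange the roles of $b$ and $c$. Fix $b$. By the Gilbert--Varshamov bound, there is a set of at least two vectors $c$, at pairwise distance at least one, whose log-cardinality is $\gtrsim d_y$. The corresponding Hankel matrices are at least $7s$ apart in operator norm, so $\hat H$ identifies $c$ with probability at least $3/4$. By (\ref{eq:kl}) and (\ref{eq:dist}), the pairwise divergences are $\lesssim Ts^2/(\sigma^2\tau)$. If $d_y$ exceeds a universal constant, Fano's inequality gives $Ts^2/(\sigma^2\tau)\gtrsim d_y$. Otherwise, (\ref{eq:two}) with $\delta=1/4$ gives the same conclusion.\hfill$\Box$

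\end{document}
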